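\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\grad}{\nabla}
\newcommand{\hess}{\nabla^2}
\DeclareMathOperator{\dist}{dist}

\title{Gradient Descent on Analytic Non-Convex Functions\\
Is Subexponentially Sensitive to a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient descent on non-convex functions $g$ that have
$\beta$-Lipschitz gradient, $\rho$-Lipschitz Hessian, and a holomorphic
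extension with bounded Hessian to a complex neighborhood of radius $R$. For any
step size $\eta\le2/\beta$ and a Gaussian starting point, we prove that with
high probability $\log\norm{\partial x_T/\partial x_0}$ is at most
$1+\eta\sum_{t<T}\sqrt{\rho\norm{\grad g(x_t)}}$, up to logarithmic factors.
The radius $R$ enters only through its logarithm, the dimension contributes an
additive $\log d$, and nothing is assumed about the saddle points. For fixed
$\eta<2/\beta$ and bounded total decrease of $g$, the bound is
$\widetilde O(T^{3/4})$. We show that the exponent $3/4$ is optimal, and that
without analyticity the correct order is $T$. The bound also covers a random
linear perturbation of $g$. It yields a lower bound on the Hessian at the last
iterate. In particular, on trajectories along which the Hessian does not
decrease, gradient descent with no injected noise finds an
$\epsilon$-second-order stationary point in
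$\widetilde O(\epsilon^{-2}+\epsilon^{-1/2}\log d)$ steps.
\end{abstract}

\section{Introduction}

We study the gradient descent iteration
\begin{equation}\label{eq:gd}
  x_{t+1}=x_t-\eta\grad g(x_t)
\end{equation}
on a smooth non-convex function $g:\R^d\to\R$, together with its linearization
\begin{equation}\label{eq:jac}
  J_T=\frac{\partial x_T}{\partial x_0}
  =\big(I-\eta\hess g(x_{T-1})\big)\cdots\big(I-\eta\hess g(x_0)\big).
\end{equation}
Negative curvature makes this product grow. If $\grad g$ is $\beta$-Lipschitz
then $\norm{J_T}\le(1+\eta\beta)^T$, and a trajectory that sits on a saddle
point can attain this bound. We ask how large $J_T$ can be on a typical
trajectory.

The question comes from the work of Carmon and Duchi~\cite{CarmonDu19}. They
show that gradient descent globally minimizes the cubic-regularized quadratic
$\frac12x^TAx+b^Tx+\frac\rho3\norm x^3$ after a single random perturbation of
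$b$. Their iterates obey a linear recursion whose matrices $A+\rho\norm{x_t}I$
commute and increase with $t$. One fixed coordinate therefore grows
exponentially until the negative curvature is used up. They propose this as a
model of how gradient descent passes saddle points in general.

A general function offers no common eigenbasis and no spectral gap, and the
direction in which~\eqref{eq:jac} grows depends on the starting point. It is
then unclear whether a random start has any component in that direction. In
fact, under the usual smoothness assumptions, most trajectories can be
exponentially unstable (Proposition~\ref{prop:smooth}). We show that
analyticity, even at a very small scale, rules this out. If the Hessian is
$\rho$-Lipschitz, then with high probability
\begin{equation}\label{eq:informal}
  \log\norm{J_T}\le\widetilde O(1)\cdot
  \Big(1+\eta\sum_{t<T}\sqrt{\rho\norm{\grad g(x_t)}}\Big)+\log d,
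\end{equation}
where $\widetilde O$ hides logarithms that do not involve $d$. There are three
ways to read this inequality.

\begin{enumerate}[(1)]
\item It is a second-order guarantee for the trajectory as a whole. Suppose
  every iterate satisfied
  $\hess g(x_t)\succeq-\sqrt{\rho\norm{\grad g(x_t)}}\,I$, which is the
  relation between curvature and gradient that cubic regularization aims
  for~\cite{NesterovPo06}. Then~\eqref{eq:informal} would follow by multiplying
  norms. Individual iterates may violate that relation badly, but the
  product~\eqref{eq:jac} behaves as if none did.
\item It reduces escape from saddle points to linear algebra. To show that some
  behavior of gradient descent is unlikely, it suffices to show that it forces
  $J_T$ to grow faster than~\eqref{eq:informal} allows. This is a deterministic
  statement about one trajectory, and the growing direction may be chosen with
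  hindsight.
\item It limits chaos. For $\eta<2/\beta$ and bounded total decrease of $g$,
  the finite-time Lyapunov exponent $T^{-1}\log\norm{J_T}$ is at most
  $\widetilde O(T^{-1/4})+T^{-1}\log d$, however many saddle points the
  trajectory passes.
\end{enumerate}

\subsection{Outline of our contribution}

Section~\ref{sec:prel} states our assumptions and divides any trajectory into a
small number of blocks on which it barely moves. Section~\ref{sec:results}
gives the main result, Theorem~\ref{thm:main}. It covers any Gaussian parameter
that enters the problem analytically, including a starting point or a linear
term as in~\cite{CarmonDu19}, and it controls finite perturbations as well as
derivatives. Two examples then show that the resulting exponent $3/4$ is
optimal and that analyticity cannot be dropped.

Section~\ref{sec:proofs} proves the theorem. The central step is to make the
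random parameter complex. We show that the time at which the iterates leave a
slowly moving trajectory is then, suitably defined, a \emph{superharmonic}
function of the parameter. Section~\ref{sec:application} derives second-order
guarantees for individual iterates, and Section~\ref{sec:discussion} discusses
the limits of the result.

\subsection{Related work}

Randomly initialized gradient descent almost surely does not converge to a
strict saddle point~\cite{LeeSiJoRe16}; see~\cite{MusatBo26} for a recent
non-autonomous version. These results give no rate. Rates are known when noise
is injected repeatedly~\cite{GeHuJiYu15,JinGeNeKaJo17}, and without noise for
particular problems such as phase retrieval~\cite{ChenChFaMa19} and dictionary
learning~\cite{GilboaBuWr19}. Du et al.~\cite{DuJiLeJoPoSi17} show that in
general a random start can need exponential time to find an approximate local
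minimum. In their example each escape direction is contracted before it is
expanded, so $J_T$ stays small.

Stability analyses for general non-convex losses multiply one-step expansion
factors, and keep the product small by letting the step size
decay~\cite{HardtReSi16}. With large steps, gradient descent can be
chaotic~\cite{KongTa20,LiangMo25}.

The closest results belong to smooth ergodic theory. For $C^\infty$ maps of
compact manifolds, Yomdin~\cite{Yomdin87} bounds volume growth by entropy.
Burguet~\cite{Burguet20} bounds the Lyapunov exponents of Lebesgue-almost every
point by entropy. Both statements fail under finite smoothness. For maps of
zero entropy they give $\log\norm{J_T}\le o(T)$ almost everywhere, so the
qualitative form of~\eqref{eq:informal} is not new. The quantitative estimates
for general analytic maps~\cite{Yomdin91,BurguetLiYa15} lose order
$\log|\log r|/|\log r|$ per step at scale $r$, with constants that depend on
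the dimension. To our knowledge,~\eqref{eq:informal} is the first bound for
gradient descent on general analytic functions that saves a power of $T$.

We borrow several devices. The superharmonic exit time is modeled on Hartogs'
theorem on radii of convergence~\cite{Hormander90}, and we build it with
Richberg's method of gluing by maxima~\cite{Richberg68}.
Lemma~\ref{lem:together} is a logarithmic convexity estimate in the style of
Agmon and Nirenberg~\cite{AgmonNi63}. Lemma~\ref{lem:regularity} uses the
point-picking argument of geometric regularity theory~\cite{Schoen84}. Our two
examples adapt the suspension of an Anosov map and the oscillation examples
of~\cite{Yomdin87,Burguet20}.

\section{Preliminaries and basic properties}\label{sec:prel}

We write $\norm\cdot$ for the Euclidean norm on $\R^d$ or $\Cx^d$ and for the
operator norm. We let $\D(s,r)\subset\Cx$ be the open disc with center $s$ and
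radius $r$, and $\D=\D(0,1)$.

\subsection{Assumptions}

Both the objective $g_\theta$ and the starting point $x_0(\theta)$ may depend
on a parameter $\theta\in\R^m$. We write $x_t(\theta)$ for the
iterates~\eqref{eq:gd} on $g_\theta$. Let $X\subset\R^d$ be closed and convex,
possibly all of $\R^d$.

\begin{assumption}\label{as:smooth}
  There are $\beta,\rho>0$ such that, for every $\theta\in\R^m$, the Hessian
  $\hess g_\theta$ has norm at most $\beta$ and is $\rho$-Lipschitz on $X$. The
  step size satisfies $0<\eta\le2/\beta$.
\end{assumption}

\begin{assumption}\label{as:analytic}
  There are $0<R\le\beta/(2\rho)$ and $S\ge R$ such that $x_0(\theta)$ and
  $\grad g_\theta(x)$ extend holomorphically to the set
  $\{(x,\theta)\in\Cx^d\times\Cx^m:\dist(x,X)<R,\
  \norm{\operatorname{Im}\theta}<1\}$, on which
  \[
    \norm{x_0(\theta)-x_0(\theta')}\le S\norm{\theta-\theta'},\qquad
    \norm{\grad g_\theta(x)-\grad g_{\theta'}(x')}
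    \le2\beta\norm{x-x'}+\beta S\norm{\theta-\theta'}.
  \]
\end{assumption}

The two main cases have $m=d$ and $S=\max\{\sigma,R\}$. A \emph{random start}
has $g_\theta=g$ and $x_0=\bar x+\sigma\theta$. A \emph{random linear term} has
fixed $x_0$ and $g_\theta(x)=g(x)+\beta\sigma\,\theta^Tx$.

In both cases, Assumption~\ref{as:analytic} holds for some $R>0$ if $g$ is real
analytic and $X$ is compact. This includes polynomials and neural networks with
analytic activations and losses. It also holds for the Gaussian smoothing
$g^R(x)=\mathbb E\,g(x+R\xi)$, $\xi\sim N(0,I)$, of \emph{any} $g$ that
satisfies Assumption~\ref{as:smooth} on $\R^d$. Indeed, smoothing preserves
$\beta$ and $\rho$, and shifting the Gaussian kernel gives
$\norm{\hess g^R(x+iy)}\le\beta e^{\norm y^2/(2R^2)}\le2\beta$ for $\norm y<R$.

\subsection{Properties of gradient descent}\label{sec:basic}

Here and in Section~\ref{sec:proofs} we multiply all lengths in $\Cx^d$,
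including $R$ and $S$, by $\eta\rho$. In these units $R\le1$. The gradient step
$F_\theta$ has Jacobian $DF_\theta=I-\eta\hess g_\theta$. For real $\theta$,
this Jacobian is symmetric, of norm at most $3$, and $1$-Lipschitz on $X$.
Moreover,
\begin{gather}
  \norm{F_\theta(x)-F_{\theta'}(x')}\le5\norm{x-x'}+2S\norm{\theta-\theta'},
  \label{eq:lip}\\
  \norm{F_\theta(x+y)-F_\theta(x)-DF_\theta(x)y}\le8\norm y^2/R.
  \label{eq:taylor}
\end{gather}
The first bound holds on the whole complex domain. The second holds for real
$\theta$, $x\in X$ and complex $\norm y<R$. It follows from the Schwarz lemma,
since its left side is at most $8\norm y$ and vanishes to second order at
$y=0$.

Fix a horizon $T\ge1$. Call $\theta\in\R^m$ \emph{admissible} if
$x_0(\theta),\dots,x_T(\theta)\in X$. Let $r_t=\norm{x_{t+1}-x_t}$, so that
$\sqrt{r_t}$ equals $\eta\sqrt{\rho\norm{\grad g_\theta(x_t)}}$ in the original
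units. Our first lemma says that a long step cannot occur in isolation.

\begin{lemma}\label{lem:regularity}
  Let $\theta$ be admissible, and let $I\subset\{0,\dots,T-1\}$ be an interval
  with $\Sigma=\sum_{t\in I}\sqrt{r_t}<1/4$. Then $\sqrt{r_t}\le4\Sigma/D(t)$
  for all $t\in I$, where $D(t)=\dist(t,\mathbb Z\setminus I)$.
\end{lemma}
\begin{proof}
  The steps $p_t=x_{t+1}-x_t$ satisfy $p_{t+1}=Q_tp_t$, where $Q_t$ is the
  average of $DF_\theta$ over the segment $[x_t,x_{t+1}]$. Each $Q_t$ is
  symmetric, and $\norm{Q_{t+1}-Q_t}\le(r_t+r_{t+1})/2$. Since
  $\norm{Q_tp_t}^2\le\norm{p_t}\norm{Q_t^2p_t}$, the ratios
  $\alpha_t=r_{t+1}/r_t$ obey
  \begin{equation}\label{eq:ratio}
    \alpha_{t+1}\ge\alpha_t-(r_t+r_{t+1})/2
  \end{equation}
  whenever $t,t+1\in I$ and $r_{t+1}>0$. If one step vanishes, so do all later
  ones.

  Let $u$ attain $M=\max_{t\in I}D(t)\sqrt{r_t}$, and assume $M>0$. Put $r=r_u$
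  and $k=\lfloor\frac12\min\{D(u),r^{-1/2}\}\rfloor$. Then $4rk^2\le1$, and
  every $t$ with $|t-u|\le k$ lies in $I$ and has $r_t\le4r$. If
  $\alpha_u\ge1$, then~\eqref{eq:ratio} gives $\alpha_{u+j}\ge1-4rj>0$ for
  $j<k$. Hence $r_{u+j}\ge r(1-2rk^2)\ge r/2$ for $0\le j\le k$. If
  $\alpha_u<1$, then $\alpha_{u-j}\le1+4rj$, and hence
  $r_{u-j}\ge re^{-4rk^2}\ge r/e$ for $0\le j\le k$. In both cases
  \[
    \Sigma\ge(k+1)\sqrt r/2\ge\min\{M,1\}/4 .
  \]
  As $\Sigma<1/4$, we conclude that $M\le4\Sigma$.
\end{proof}

Let $c\le10^{-2}$ be the universal constant of Lemma~\ref{lem:exit} below. For
integers $t\ge0$ and $\tau\ge1$, call the block $[t,t+\tau]$ \emph{quiet} if
\begin{equation}\label{eq:quiet}
  t+6\tau\le T\quad\text{and}\quad
  r_u\le c/\tau^2\ \text{ for all }t\le u<t+6\tau .
\end{equation}
The condition deliberately looks past the end of the block.

\begin{lemma}\label{lem:blocks}
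  For admissible $\theta$ and $n\le T$, the interval $[0,n]$ is a concatenation
  of $O(1)\cdot(1+\sum_{t<n}\sqrt{r_t})\log(2T)$ single steps and quiet blocks.
\end{lemma}
\begin{proof}
  Split $\{0,\dots,n-1\}$ from left to right. Alternately take a maximal,
  possibly empty, interval $I$ with $\sum_{t\in I}\sqrt{r_t}\le\sqrt c$, and
  then one index, which we treat as a single step. Each complete pair has sum
  above $\sqrt c$, so there are $O(1+\sum_{t<n}\sqrt{r_t})$ pieces.

  We cross $I$ as follows. From $t\in I$, advance by
  $\tau=\lfloor D(t)/12\rfloor$ if this is positive, and by one step otherwise.
  In the first case $D(u)\ge6\tau$ for $t\le u\le t+6\tau$, so the block is
  quiet by Lemma~\ref{lem:regularity}. Every move has length at least
  $D(t)/24$. Thus $O(1)$ moves start in each dyadic range of values of $D$.
\end{proof}

\section{Non-asymptotic sensitivity bounds}\label{sec:results}

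\subsection{Theoretical results}

We state our results in the original units.

\begin{theorem}\label{thm:main}
  There is a universal constant $C$ for which the following holds. Let
  Assumptions~\ref{as:smooth} and~\ref{as:analytic} hold, let $T\ge1$ and
  $\delta\in(0,1)$, and draw $\theta\sim N(0,I_m)$. Define
  \[
    \Lambda=\log(2T)\,\log\frac{2T}{\eta\rho R\delta}
    \qquad\text{and}\qquad
    \Phi_t=C\Lambda\Big(1+\eta\sum_{u<t}
    \sqrt{\rho\norm{\grad g_\theta(x_u(\theta))}}\Big).
  \]
  With probability at least $1-\delta$, either one of
  $x_0(\theta),\dots,x_T(\theta)$ lies outside $X$, or
  \begin{equation}\label{eq:main}
    \min\big\{\norm{x_t(\theta')-x_t(\theta)},R\big\}
    \le mS\,e^{\Phi_t}\norm{\theta'-\theta}
    \qquad\text{for all }t\le T\text{ and all }\theta'\in\R^m.
  \end{equation}
\end{theorem}
\noindent We prove the theorem in Section~\ref{sec:proofs}. For a random start
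it gives the following precise form of~\eqref{eq:informal}.

\begin{corollary}\label{cor:start}
  Let the conditions of Theorem~\ref{thm:main} hold for a random start
  $x_0\sim N(\bar x,\sigma^2I)$, and put $L_d=\log(d\max\{1,R/\sigma\})$. With
  probability at least $1-\delta$, if $x_0,\dots,x_T\in X$ then
  $\log\norm{J_t}\le\Phi_t+L_d$ for all $t\le T$. If in addition $\eta<2/\beta$
  and $g(x_0)-g(x_T)\le\Delta$, then
  \begin{equation}\label{eq:34}
    \Phi_T\le C\Lambda\bigg(1+(\eta T)^{3/4}
    \Big(\frac{2\rho^2\Delta}{2-\eta\beta}\Big)^{1/4}\bigg).
  \end{equation}
\end{corollary}
\begin{proof}
  For the first claim, let $\theta'\to\theta$ in~\eqref{eq:main}. For the
  second, smoothness gives
  $\eta(1-\eta\beta/2)\sum_{t<T}\norm{\grad g(x_t)}^2\le\Delta$, and we apply
  H\"older's inequality.
\end{proof}

The dimension $d$ does not appear in Theorem~\ref{thm:main} at all. Only the
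number $m$ of random parameters does, so the bound for a single random
hyperparameter is dimension-free. The bound also adapts to the trajectory. Time
spent at a saddle point with a very small gradient adds almost nothing to the
sum in $\Phi_t$, whatever the curvature there.

\subsection{Sharpness of results}

The next two propositions hold for all sufficiently large $T$. Both use a
random start, $X=\R^d$ and $\beta=\eta=1$. In both, $d$, $\rho$ and
$g(x_0)-g(x_T)$ are bounded by universal constants on the stated event. The
proofs are in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:sharp}
  There is a function $g$ satisfying Assumptions~\ref{as:smooth}
  and~\ref{as:analytic}, with $R$ and $\sigma$ of order $T^{-1/4}$, such that
  $\log\norm{J_T}=\Omega(T^{3/4})$ with probability at least $1/2$.
\end{proposition}

Here $\Lambda=O(\log^2T)$ for fixed $\delta$, so~\eqref{eq:34} is tight up to a
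factor $\log^2T$.

\begin{proposition}\label{prop:smooth}
  There is a $C^\infty$ function $g$ on $\R^3$ satisfying
  Assumption~\ref{as:smooth} such that, for $\sigma=10^{-4}$, we have
  $\log\norm{J_T}=\Omega(T)$ with probability at least $1/2$.
\end{proposition}

\section{Proofs of main results}\label{sec:proofs}

We use the units of Section~\ref{sec:basic}. The plan is to restrict $\theta$
to a line, make its coordinate complex, and track the radius of a disc on which
all trajectories stay close together. A single step shrinks this radius by at
most a constant factor. For most real parameters, we show that a quiet block of
any length shrinks it by at most a polynomial factor. Lemma~\ref{lem:blocks}
then counts the factors.

\subsection{The exit time is superharmonic}

For a fixed positive definite $P$ and holomorphic $y(z)$, the function
$\norm{P^{h(z)}y(z)}^2$ is subharmonic whenever $h$ is harmonic. The maximum
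principle then makes the first time $h$ at which $\norm{P^hy(z)}$ reaches $1$
superharmonic in $z$. We need this for a perturbed recursion. Its errors may be
amplified exponentially, so we cannot compare it with a single linear
recursion, and we glue local comparisons instead.

\begin{lemma}\label{lem:exit}
  There is a universal $c\in(0,10^{-2}]$ with the following property. Let
  $\tau\ge1$ be an integer and $\nu=c/\tau^2$. For $0\le t\le\tau+2$, let $P_t$
  be real symmetric with $\norm{P_t}\le3$, and let $y_t:\Omega_t\to\Cx^d$ be
  holomorphic, where $\Omega_0=\D$ and
  $\Omega_{t+1}=\{z\in\Omega_t:\norm{y_t(z)}<2\}$. Suppose that
  $\norm{y_0}\le\nu$ and that, for $t\le\tau+1$,
  \[
    \norm{P_{t+1}-P_t}\le\nu,\qquad
    \norm{y_{t+1}-P_ty_t}\le\nu\ \text{ on }\Omega_{t+1}.
  \]
  Then there is a superharmonic function $E:\D\to(0,\tau]$ such that
  \begin{enumerate}[(i)]
  \item $z\in\Omega_t$ and $\norm{y_t(z)}<2$ for all integers
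    $0\le t<E(z)+3$;
  \item $E(z)=\tau$ if $z\in\Omega_{\tau+2}$ and $\norm{y_t(z)}\le10^{-3}$ for
    all $t\le\tau+2$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For $t<0$ set $\Omega_t=\D$, $y_t=0$ and $P_t=P_0$, which preserves the
  hypotheses.

  \emph{Local models.} For $z\in\Omega_t$ and real $h$ with $|h-t|\le2$, define
  \[
    N_t(h,z)=y_t(z)^*\,|P_t|^{2(h-t+3)}\,y_t(z)
    =\sum_i|\lambda_i|^{2(h-t+3)}\,|v_i^Ty_t(z)|^2,
  \]
  where $(\lambda_i,v_i)$ are the eigenpairs of $P_t$. A harmonic function
  $h(z)$ is locally the real part of a holomorphic one. Each term of
  $N_t(h(z),z)$ is then the squared modulus of a holomorphic function, so
  $N_t(h(z),z)$ is subharmonic.

  Consecutive models nearly agree. For a universal $C_0$,
  \begin{equation}\label{eq:mismatch}
    |N_{t+1}(h,z)-N_t(h,z)|\le C_0\nu
  \end{equation}
  wherever both are defined. To see this, let
  $f(\lambda)=|\lambda|^{2(h-t+2)}$, whose exponent lies in $[2,10]$. Then
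  $N_t=(P_ty_t)^*f(P_t)(P_ty_t)$ and $N_{t+1}=y_{t+1}^*f(P_{t+1})y_{t+1}$. The
  two vectors have norm at most $7$ and differ by at most $\nu$. After a smooth
  cutoff outside $[-3,3]$, the first two derivatives of $f$ are uniformly
  bounded in $L^2$, so $\int|\xi\hat f(\xi)|\,d\xi=O(1)$. Fourier inversion and
  the bound $\norm{e^{i\xi P}-e^{i\xi P'}}\le|\xi|\norm{P-P'}$ now give
  $\norm{f(P_{t+1})-f(P_t)}=O(\nu)$, which proves~\eqref{eq:mismatch}.

  \emph{Gluing.} Put $K=2C_0\nu$, and choose $c$ so that $K\tau^2\le1/2$. The
  set $W=\{(h,z)\in[0,\tau]\times\D:z\in\Omega_{\lfloor h\rfloor+2}\}$ is
  relatively open. On $W$ define
  \[
    U(h,z)=\max_{t:\,|h-t|\le2}\big\{N_t(h,z)+Kh^2-K(h-t)^2\big\}.
  \]
  If $|h-t|\ge1$, moving $t$ one unit toward $h$ gains at least $K-C_0\nu>0$.
  So the maximum is attained only where $|h-t|<1$. Near any point of $W$, the
  function $U$ is therefore the maximum of a fixed finite set of terms, and it
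  is continuous. Since $Kh^2-K(h-t)^2$ is affine in $h$, the function
  $U(h(z),z)$ is subharmonic for every harmonic $h$ whose graph lies in $W$.

  \emph{The exit time.} Define
  \[
    E(z)=\sup\{h\in[0,\tau]:(h',z)\in W\text{ and }U(h',z)<1
    \text{ for all }h'\in[0,h]\}.
  \]
  We have $\norm{y_t}\le13\nu$ for $t\le2$, and
  $U(0,z)=N_0(0,z)\le3^6\nu^2<1$. Since $W$ is open and $U$ is continuous, $E$
  is positive and lower semicontinuous. Under the hypothesis of (ii),
  $U(h,z)\le3^{10}10^{-6}+1/2<1$ for all $h$, which proves (ii).

  Claim (i) holds for indices up to $2$. Suppose it holds up to $t+2$, where
  $0\le t<E(z)$. Then $z\in\Omega_{t+3}$, and the hypotheses give
  $\norm{y_{t+3}-P_t^3y_t}\le23\nu<1$. Also
  $\norm{P_t^3y_t}^2=N_t(t,z)\le U(t,z)<1$. Thus $\norm{y_{t+3}}<2$, and (i)
  follows by induction. In particular $(E(z),z)\in W$, so by continuity
  \begin{equation}\label{eq:hit}
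    U(E(z),z)\le1,\quad\text{with equality if }E(z)<\tau .
  \end{equation}

  \emph{Superharmonicity.} Let $B\subset\D$ be a closed disc. Let $h$ be
  continuous on $B$ and harmonic inside, with $h\le E$ on $\partial B$. Then
  $h\le\tau$ on $B$. We must show that $h\le E$ on $B$. Suppose instead that
  $\lambda=\max_B(h-E)>0$. The set $Z$ of maximizers is nonempty and closed,
  and it misses $\partial B$. At any $z_0\in Z$ we have $0<E(z_0)<\tau$, and
  near $z_0$ we have $0<h-\lambda\le E$. By~\eqref{eq:hit}, the subharmonic
  function $U(h(z)-\lambda,z)$ is at most $1$ near $z_0$ and equals $1$ at
  $z_0$. It is therefore identically $1$ near $z_0$, which forces
  $h-\lambda=E$ there. Hence $Z$ is also open, contradicting the connectedness
  of $B$.
\end{proof}

A bounded superharmonic function is nearly maximal on a small disc around most
of the real points where it is maximal.

\begin{lemma}\label{lem:potential}
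  Let $E:\D\to[0,\tau]$ be superharmonic and let $0<\zeta\le1/8$. There is a
  Borel set of length at most $18\zeta\tau$ such that, if $s\in[-1/4,1/4]$ lies
  outside it and $E(s)=\tau$, then $E>\tau-1$ on $\D(s,\zeta)$.
\end{lemma}
\begin{proof}
  Let $\mu$ be the Riesz measure of the subharmonic function $u=\tau-E\ge0$. By
  Jensen's formula~\cite{Ransford95}, the mean of $u$ over $\partial\D(s,r)$
  equals $u(s)+j(s,r)$, where $j(s,r)=\int_0^r\mu(\D(s,t))\,dt/t$. Taking $s=0$
  and $r\to1$ gives $\mu(\D(0,1/2))\le\tau/\log2$. By Fubini's theorem,
  \[
    \int_{-1/4}^{1/4}j(s,2\zeta)\,ds
    \le\int_0^{2\zeta}2t\,\mu(\D(0,1/2))\,\frac{dt}{t}\le6\zeta\tau .
  \]
  Hence $j(s,2\zeta)<1/3$ outside a set of length $18\zeta\tau$. The Poisson
  kernel of $\D(s,2\zeta)$ is at most $3$ on $\D(s,\zeta)$. So if also
  $u(s)=0$, then $u\le3j(s,2\zeta)<1$ on $\D(s,\zeta)$.
\end{proof}

\subsection{Slow trajectories stay together}

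Lemma~\ref{lem:exit} will be applied at a scale below $R$, while a quiet
trajectory may move much farther than that. The next lemma bridges the two
scales. It is the reason that only $\log(1/R)$ appears in our bounds.

\begin{lemma}\label{lem:together}
  Let $P$ be real symmetric and let $0<a\le1$. Suppose $w_0,\dots,w_{6\tau}$
  satisfy $\norm{w_0}\le a$, $\norm{w_{6\tau}}\le1$ and
  $\norm{w_{u+1}-Pw_u}\le(7c/\tau)\norm{w_u}+2a$. Then
  $\norm{w_u}\le28\tau\sqrt a$ for all $u\le3\tau$.
\end{lemma}
\begin{proof}
  Put $\alpha=a^{-1/(6\tau)}\ge1$, $M=\max_u\alpha^{-u}\norm{w_u}$ and
  $f_u=w_{u+1}-Pw_u$. Split $w_u$ according to the eigenvalues of $P$. On
  eigenvalues of modulus at most $\alpha$, solve the recursion forward from
  time $0$. On the others, solve it backward from time $6\tau$. Adding the two
  bounds gives
  \[
    M\le\norm{w_0}+\alpha^{-6\tau}\norm{w_{6\tau}}
    +\sum_{u<6\tau}\alpha^{-u}\norm{f_u}\le2a+42cM+12\tau a .
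  \]
  Thus $M\le28\tau a$. The claim follows because $\alpha^{3\tau}=a^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the three small quantities
\[
  \bar a=\frac{cR}{64T^2},\qquad a=\Big(\frac{\bar a}{30000\,T}\Big)^2,\qquad
  \zeta=\frac{\delta}{1200\,T^4}.
\]

\subsubsection{Part 1: the radius of stability on a line}

Fix a unit vector $e\in\R^m$ and a vector $\theta_\perp$ orthogonal to it. For
$z\in\Cx$, write $F_z$ and $x_t(z)$ for the gradient step and the iterates at
the parameter $\theta_\perp+ze$. The iterate $x_t(z)$ is defined and
holomorphic as long as $|\operatorname{Im}z|<1$ and the earlier iterates are at
distance less than $R$ from $X$.

For admissible real $s$, let $\ell_t(s)$ be the largest $\ell\le a/S$ such that
$x_u(z)$ is defined and $\norm{x_u(z)-x_u(s)}\le a$ for all $z\in\D(s,\ell)$
and all $u\le t$. Then $\ell_0(s)=a/S$. By~\eqref{eq:lip}, we have
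$\norm{x_{t+1}(z)-x_{t+1}(s)}\le7a$ on $\D(s,\ell_t(s))$. The Schwarz lemma
then gives
\begin{equation}\label{eq:onestep}
  \ell_{t+1}(s)\ge\ell_t(s)/7 .
\end{equation}

\subsubsection{Part 2: crossing a quiet block}

We claim that every admissible $s$ outside a set of standard Gaussian measure
at most $\delta/2$ satisfies
\begin{equation}\label{eq:block}
  \ell_{t+\tau}(s)\ge\zeta a\,\ell_t(s)
  \quad\text{for every block $[t,t+\tau]$ that is quiet for $s$.}
\end{equation}

Fix $t$, $\tau$ and a scale $\ell=2^{-j}a/S$ with $0\le j\le3T$. Partition $\R$
into intervals of length $\ell/4$. For one such interval $I$, let $Q$ be the
set of admissible $s\in I$ for which the block is quiet and
$\ell\le\ell_t(s)<2\ell$. By~\eqref{eq:onestep}, these scales cover every
possible value of $\ell_t(s)$. If $Q$ is nonempty, pick $\bar s\in Q$ and put
\[
  y_u(z)=\frac{x_{t+u}(\bar s+\ell z)-x_{t+u}(\bar s)}{\bar a},\qquad
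  P_u=DF_{\bar s}(x_{t+u}(\bar s)).
\]

These data satisfy the hypotheses of Lemma~\ref{lem:exit}. Each $y_u$ is
holomorphic on $\Omega_u$, because $\ell\le\ell_t(\bar s)$ and $2\bar a<R$.
Condition~\eqref{eq:quiet} gives $\norm{P_{u+1}-P_u}\le\nu$, and we have
$\norm{y_0}\le a/\bar a\le\nu$. On $\Omega_{u+1}$, the bounds~\eqref{eq:lip}
and~\eqref{eq:taylor} give
\[
  \norm{y_{u+1}-P_uy_u}\le32\bar a/R+2a/\bar a\le c/T^2\le\nu .
\]
Let $E$ be the resulting exit time.

Now take any $s\in Q$ and set $w_u=x_{t+u}(s)-x_{t+u}(\bar s)$, so that
$\norm{w_0}\le a$. The block is quiet for both $s$ and $\bar s$. For
$u\le6\tau$, both trajectories therefore stay within $a+6c/\tau\le7c/\tau$ of
$x_t(\bar s)$. It follows that $\norm{w_{6\tau}}\le1$, and that $DF_{\bar s}$
is within $7c/\tau$ of $P_0$ on the segment joining the two iterates. Replacing
$F_s$ by $F_{\bar s}$ changes a step by at most $2a$. So
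Lemma~\ref{lem:together} applies with $P=P_0$, and gives
$\norm{w_u}\le28T\sqrt a\le10^{-3}\bar a$ for $u\le\tau+2$. By
Lemma~\ref{lem:exit}(ii),
\[
  E\big((s-\bar s)/\ell\big)=\tau\qquad\text{for every }s\in Q .
\]

Apply Lemma~\ref{lem:potential} and then Lemma~\ref{lem:exit}(i). Outside a set
of length $18\zeta\tau\ell\le72\zeta T|I|$, each $s\in Q$ has iterates
$x_{t+u}(z)$ that are defined on $\D(s,\zeta\ell)$ and lie within $3\bar a$ of
$x_{t+u}(s)$ for all $u\le\tau$. For these $s$, the Schwarz lemma gives
\[
  \ell_{t+\tau}(s)\ge\frac{a}{3\bar a}\,\zeta\ell\ge\zeta a\,\ell_t(s).
\]

It remains to add up the exceptional sets. The Gaussian density $\varphi$
satisfies $\sum_I|I|\sup_I\varphi\le2$. Each triple $(t,\tau,j)$ thus
contributes measure at most $144\zeta T$. There are at most $4T^3$ triples, and
$576\zeta T^4\le\delta/2$. This proves the claim.

Since $\log(1/(\zeta a))=O(\log(2T/(R\delta)))$, we can combine
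\eqref{eq:onestep}, \eqref{eq:block} and Lemma~\ref{lem:blocks}. For a large
enough universal $C$, every admissible $s$ outside the exceptional set has
\begin{equation}\label{eq:radius}
  \ell_t(s)\ge\lambda_t:=(a/S)\,e^{-\Phi_t/2}\qquad\text{for all }t\le T.
\end{equation}
We also take $C$ large enough that $e^{\Phi_t/2}\ge16/a$.

\subsubsection{Part 3: from lines to balls}

For admissible $\theta$, let $p_{t,k}$ be the homogeneous term of degree $k$ in
the Taylor series of $x_t$ at $\theta$. Call a unit vector $e$ \emph{good} for
$\theta$ if
\[
  \norm{p_{t,k}(e)}\le a\lambda_t^{-k}\qquad\text{for all }k\ge1
  \text{ and }t\le T.
\]
Here $\lambda_t$ depends on $\theta$ but not on $e$. For fixed $e$, decompose
$\theta=\theta_\perp+se$, where $s$ is standard Gaussian and independent of
$\theta_\perp$. By~\eqref{eq:radius} and Cauchy's estimates, the probability
that $\theta$ is admissible and $e$ is not good is at most $\delta/2$. Average
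over uniform $e$ and apply Markov's inequality. With probability at least
$1-\delta$, either $\theta$ is not admissible or at least half of all
directions are good. Assume the latter.

We use the inequality of Brudnyi and Ganzburg~\cite{BrudnyiGa73}. It states
that if $V$ is a measurable subset of a convex body $B\subset\R^m$ and $p$ is a
real polynomial of degree at most $k$, then
$\sup_B|p|\le(4m|B|/|V|)^k\sup_V|p|$. Let $B$ be the unit ball and $V$ its
points with good direction, and apply the inequality to $v^Tp_{t,k}$ for each
unit vector $v$. We obtain
\[
  \norm{p_{t,k}(h)}\le a\,(8m\norm h/\lambda_t)^k\qquad\text{for all }h\in\R^m.
\]

Suppose $\norm{\theta'-\theta}\le\lambda_t/(16m)$. For every $u\le t$ we have
$\lambda_u\ge\lambda_t$. So the Taylor series of $x_u$ converges along the
segment $[\theta,\theta']$, and its sum stays within $a<R$ of $x_u(\theta)$. By
induction on $u$, the iterate $x_u$ is analytic along this segment and equals
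that sum. Therefore
\[
  \norm{x_t(\theta')-x_t(\theta)}
  \le\frac{16ma}{\lambda_t}\norm{\theta'-\theta}
  \le mSe^{\Phi_t}\norm{\theta'-\theta}.
\]
If instead $\norm{\theta'-\theta}>\lambda_t/(16m)$, the right side
of~\eqref{eq:main} exceeds $ae^{\Phi_t/2}/16\ge1\ge R$. Thus~\eqref{eq:main}
holds in both cases. It is unchanged on returning to the original units.\qed

\section{Application: Second-order guarantees without injected noise}
\label{sec:application}

We now turn the bound on $J_t$ into a bound on the Hessian $H_t=\hess g(x_t)$
at a single iterate. Define the curvature lost in step $t$ by
\[
  \kappa_t=\max\{0,\lambda_{\max}(H_t-H_{t+1})\}.
\]
This vanishes exactly when $H_{t+1}\succeq H_t$. That condition is the analogue
of the monotonicity of $A+\rho\norm{x_t}I$ in~\cite{CarmonDu19}, but the
matrices $H_t$ need not commute.

\begin{proposition}\label{prop:second}
  In the setting of Corollary~\ref{cor:start}, let $\eta\le1/(2\beta)$. With
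  probability at least $1-\delta$, if $x_0,\dots,x_T\in X$ then for all
  $1\le t\le T$,
  \begin{equation}\label{eq:second}
    \lambda_{\min}(H_t)\ge-\frac4t\sum_{u<t}(u+1)\kappa_u
    -\frac{2(\Phi_t+L_d)}{\eta t}.
  \end{equation}
  On the same event, suppose that $H_0\preceq\dots\preceq H_T$, that
  $g(x_0)-g(x_T)\le\Delta$, and that $T\ge2$ satisfies
  \[
    \eta T\ge C'\Big(\frac{\Lambda^4\Delta}{\epsilon^2}
    +\frac{\Lambda+L_d}{\sqrt{\rho\epsilon}}\Big),
  \]
  where $C'$ is a universal constant. Then some $t<T$ has
  $\norm{\grad g(x_t)}\le\epsilon$ and $H_t\succeq-\sqrt{\rho\epsilon}\,I$.
\end{proposition}
\begin{proof}
  Assume $\gamma=-\lambda_{\min}(H_t)>0$, and let $w_t$ be a corresponding unit
  eigenvector. Put $P_u=I-\eta H_u\succeq I/2$, and run the power method
  backward in time: $w_u=P_uw_{u+1}$ for $u<t$. Then $w_0=J_t^Tw_t$. Let
  \[
    q_u=\frac{w_{u+1}^TP_uw_{u+1}}{\norm{w_{u+1}}^2}\quad(u<t),
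    \qquad q_t=1+\eta\gamma .
  \]
  Multiplying a vector by a positive definite matrix does not decrease its
  Rayleigh quotient for that matrix. Since $P_u\succeq P_{u+1}-\eta\kappa_uI$,
  we get $q_u\ge q_{u+1}-\eta\kappa_u$. As every $q_u\ge1/2$, this implies
  $\log q_u\ge\log q_{u+1}-2\eta\kappa_u$. We also have
  $\norm{w_u}\ge q_u\norm{w_{u+1}}$ and $\log q_t\ge\eta\gamma/2$. Hence
  \[
    \log\norm{J_t}\ge\sum_{u<t}\log q_u
    \ge\frac{\eta\gamma t}{2}-2\eta\sum_{u<t}(u+1)\kappa_u ,
  \]
  and Corollary~\ref{cor:start} gives~\eqref{eq:second}.

  In the second claim every $\kappa_u$ vanishes. By~\eqref{eq:second}
  and~\eqref{eq:34}, $H_t\succeq-\sqrt{\rho\epsilon}\,I$ for all $T/2\le t<T$.
  Since $\frac34\eta\sum_{t<T}\norm{\grad g(x_t)}^2\le\Delta$, one of these $t$
  has $\norm{\grad g(x_t)}^2\le4\Delta/(\eta T)\le\epsilon^2$.
\end{proof}

Inequality~\eqref{eq:second} needs no monotonicity. Since
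$\kappa_u\le\eta\rho\norm{\grad g(x_u)}$, it bounds the Hessian from below
using gradient norms alone. For example, suppose the observed gradient norms
are $O(t^{-1-\alpha})$ up to time $T$, for some $\alpha\in(0,1)$. Then
$\lambda_{\min}(H_T)\ge-\widetilde O(T^{-\alpha}+T^{-1}\log d)$ on the event of
the proposition. This is a non-asymptotic counterpart of saddle
avoidance~\cite{LeeSiJoRe16} that involves no spectral gap.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the power method}

When $g$ is quadratic, $J_t$ is a matrix power. A random start then has an
inverse-polynomial component along the top eigenvector, so $\log\norm{J_t}$ can
be only logarithmic until the iterates begin to move. Theorem~\ref{thm:main}
charges a general analytic function the same kind of logarithmic cost once per
block of Lemma~\ref{lem:blocks}, even though the growing direction now depends
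on the start. The proof uses the symmetry and slow variation of the Jacobians.
It does not cover momentum or stochastic gradient methods.

\subsection{Comparison with perturbed gradient descent}

With repeated noise injection, gradient descent finds an
$\epsilon$-second-order stationary point in
$O(\epsilon^{-2}\log^4(d/\epsilon))$ steps, with no condition on the
trajectory~\cite{JinGeNeKaJo17}. We do not prove such an unconditional
guarantee, and the example of~\cite{DuJiLeJoPoSi17} shows why one should not be
expected from a random start. Nor do our results contain the global optimality
theorem of~\cite{CarmonDu19}, which uses the sign structure of the cubic model.

What Theorem~\ref{thm:main} identifies is the obstruction. Write
$J_t=J_{s\to t}J_s$, and let $w=J_{s\to t}^Tv$ for a unit vector $v$. On the
event of Corollary~\ref{cor:start}, and for $w\ne0$,
\[
  \frac{\norm{J_s^Tw}}{\norm w}\le\frac{e^{\Phi_t+L_d}}{\norm w}.
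\]
If the iterates stall at a saddle point between times $s$ and $t$ so that
$\norm w$ is exponentially large, then the escape direction $w$ was already
contracted by a matching amount before time $s$, up to the factor
$e^{\Phi_t+L_d}$. For analytic functions, earlier contraction is thus the only
way a random start can survive a long instability. By
Proposition~\ref{prop:smooth}, this is false under
Assumption~\ref{as:smooth} alone.

\appendix
\part*{Appendix}

\section{Proofs from Section~\ref{sec:results}}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:sharp}}

We first build a uniformly expanding gradient flow. Let
$A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with eigenvalues
$e^{\pm\gamma}$ for some $\gamma>0$. Give $N=(\R/\mathbb Z)^2\times\R$ the
metric $\norm{A^s\,dy}^2+ds^2$. The descent flow of the function $-s$ is
$(y,s)\mapsto(y,s+t)$. In the orthonormal frame formed by the two
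eigendirections of $A$ and $\partial_s$, its linearization is
$\operatorname{diag}(e^{\gamma t},e^{-\gamma t},1)$.

The map $(y,s)\mapsto(A^{-1}y,s+1)$ preserves the metric and the frame, and its
quotient is compact. By Nash's theorem~\cite{Nash56}, every compact Riemannian
manifold has a smooth isometric embedding in a Euclidean space. Embed the
quotient with the metric $\norm{A^s\,dy}^2+\frac12ds^2$, and append $s/\sqrt2$
as a last coordinate. This realizes $N$ isometrically as a periodic submanifold
of a fixed $\R^d$.

Let $\pi$ be the nearest-point projection onto $N$. Near $N$ put
\[
  G=-s\circ\pi+\tfrac K2\dist(\cdot,N)^2 .
\]
This is a linear function plus a periodic one. Cutting off the periodic part
extends $G$ to $\R^d$ with bounded derivatives of all positive orders.

Let $v(x)$ be the expanding frame vector at $\pi(x)$, and define
\[
  Q=2vv^T-I,\qquad M=-DQ[\grad G]-\hess G\,Q-Q\,\hess G-\gamma Q .
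\]
Along the linearized descent flow of $G$ we have
$\frac{d}{dt}\xi^TQ\xi=\gamma\,\xi^TQ\xi+\xi^TM\xi$. This flow preserves $N$.
For $\xi$ tangent to $N$ with frame coordinates $\xi_1,\xi_2,\xi_3$, it follows
that
\[
  \xi^TM\xi=2\gamma(\xi_1^2+\xi_2^2)-\gamma(\xi_1^2-\xi_2^2-\xi_3^2)
  \ge\gamma\norm\xi^2 .
\]
On $N$, the penalty term of $G$ adds $2K$ times the normal projector to $M$. By
periodicity, we can fix $K$ large and then $r>0$ small so that
$M\succeq(\gamma/4)I$ on the tube $\{\dist(\cdot,N)\le r\}$.

Let $G^\varepsilon$ be the Gaussian smoothing of $G$. Consider a step
$x_+=x-h\grad G^\varepsilon(x)$ from a point of the tube, and let
$\xi_+=(I-h\hess G^\varepsilon(x))\xi$. Since $\grad(s\circ\pi)(x)$ is
orthogonal to $x-\pi(x)$, Taylor expansion gives
\begin{align*}
  \dist(x_+,N)^2&\le(1-2Kh)\dist(x,N)^2+O(h\varepsilon+h^2),\\
  \xi_+^TQ(x_+)\xi_+&\ge(1+\gamma h)\,\xi^TQ(x)\xi
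  +\big(\gamma h/4-O(h\varepsilon+h^2)\big)\norm\xi^2 .
\end{align*}
Fix $\varepsilon$ small. For all small $h$ the tube is then invariant, and
starting from $\xi=v(x_0)$ shows that $\norm{J_T}^2\ge(1+\gamma h)^T$.

Finally, set $h=T^{-1/4}$ and $g(x)=h^3G^\varepsilon(x/h)$. In the variable
$x/h$, gradient descent on $g$ with $\eta=1$ is the iteration above. The
assumptions hold with $\beta=1$, $\rho=O(1)$ and $R=\varepsilon h$. Since
$\norm{\grad g}=O(h^2)$, the decrease over $T$ steps is $O(Th^4)=O(1)$. Take
$\bar x\in hN$, and let $\sigma$ be a small constant times $h$. With
probability at least $1/2$ the point $x_0/h$ lies in the tube, and then
$\log\norm{J_T}\ge\gamma T^{3/4}/4$.\qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

Fix a smooth compactly supported $\chi$ with $\chi(q)=q$ on $[-1,1]$. Fix a
smooth $\psi_0:\R\to[-1,1]$ equal to $1$ for $s\le0.75$ and to $-1$ for
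$s\ge0.76$. For a constant $\gamma\in(0,1/2)$, put $\psi=\gamma\psi_0$,
$\Gamma=(1+\gamma)^{T/4}$ and $\omega=\Gamma^{0.4}$, and define
\[
  g(s,p,q)=-s/T+\tfrac12\psi(s)\chi(q)^2-\omega^{-3}\chi(q)\sin(\omega p).
\]
For small $\gamma$ and large $T$, Assumption~\ref{as:smooth} holds with
$\beta=1$ and $\rho=O(1)$. Take $\bar x=0$. For large $T$, with probability at
least $1/2$ we have $\norm{x_0}\le10^{-3}$ and $|\cos(\omega p_0)|\ge1/2$. We
assume both.

While $|q|\le1$, the iteration and its derivative $(s',p',q')$ with respect to
$p_0$ are
\begin{align*}
  s_+&=s+1/T-\tfrac12\psi'(s)q^2, &
  s'_+&=(1-\tfrac12\psi''(s)q^2)s'-\psi'(s)qq',\\
  p_+&=p+\omega^{-2}q\cos(\omega p), &
  p'_+&=(1-\omega^{-1}q\sin(\omega p))p'+\omega^{-2}\cos(\omega p)q',\\
  q_+&=(1-\psi(s))q+\omega^{-3}\sin(\omega p), &
  q'_+&=(1-\psi(s))q'+\big[\omega^{-2}\cos(\omega p)p'-\psi'(s)qs'\big].
\end{align*}
We show by induction on $t\le T$ that
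\[
  |s_t-t/T|\le0.002,\quad\omega|p_t-p_0|\le0.01,\quad|q_t|\le1,\quad
  |s_t'|\le1,\quad|p_t'-1|\le0.01 .
\]
Assume these bounds up to the current time. Then $\psi(s_t)=\gamma$ for
$t\le0.748T$, and $\psi(s_t)=-\gamma$ for $t\ge0.762T$. The derivatives of
$\psi$ vanish outside the window between these times. Any product of
consecutive factors $1-\psi(s_t)$ is at most $\Gamma^{1.01}$, and at most
$\Gamma^{0.06}$ if it ends by time $0.762T$. A product that starts at time $0$
is at most $1$, and at most $\Gamma^{-2}$ if it ends in the window.

Solving the recursion for $q$ gives
$|q_{t+1}|\le10^{-3}+T\Gamma^{-0.19}\le1$, and $|q_t|\le\Gamma^{-1.1}$ in the
window. The bracket in the recursion for $q'$ therefore has constant sign and
modulus in $[\Gamma^{-0.8}/3,\,2\Gamma^{-0.8}]$. Hence
$|q'_t|\le\Gamma^{0.25}$. Each of $s_t-t/T$, $\omega p_t$, $s'_t$ and $p'_t$
then changes by $O(\Gamma^{-0.4})$ per step, which closes the induction.

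All contributions to $q'_T$ have the same sign. The one made at time
$\lceil0.762T\rceil$ alone gives
$|q'_T|\ge\frac13\Gamma^{-0.8}\Gamma^{0.95}\ge\Gamma^{0.1}$. Thus
$\log\norm{J_T}=\Omega(T)$. The iterates stay in a bounded set, so the decrease
in $g$ is $O(1)$.\qed

\begin{thebibliography}{99}\small

\bibitem{AgmonNi63} S.~Agmon and L.~Nirenberg. Properties of solutions of
ordinary differential equations in Banach space. \emph{Comm. Pure Appl. Math.},
16:121--239, 1963.

\bibitem{BrudnyiGa73} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem
for polynomials in $n$ variables. \emph{Math. USSR-Izvestiya}, 7:345--356,
1973.

\bibitem{Burguet20} D.~Burguet. Entropy of physical measures for $C^\infty$
dynamical systems. \emph{Comm. Math. Phys.}, 375:1201--1222, 2020.

\bibitem{BurguetLiYa15} D.~Burguet, G.~Liao, and J.~Yang. Asymptotic
$h$-expansiveness rate of $C^\infty$ maps. \emph{Proc. London Math. Soc.},
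111:381--419, 2015.

\bibitem{CarmonDu19} Y.~Carmon and J.~C. Duchi. Gradient descent finds the
cubic-regularized non-convex Newton step. \emph{SIAM J. Optim.},
29:2146--2178, 2019. arXiv:1612.00547.

\bibitem{ChenChFaMa19} Y.~Chen, Y.~Chi, J.~Fan, and C.~Ma. Gradient descent
with random initialization: fast global convergence for nonconvex phase
retrieval. \emph{Math. Program.}, 176:5--37, 2019.

\bibitem{DuJiLeJoPoSi17} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan,
B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape
saddle points. In \emph{NeurIPS}, 2017.

\bibitem{GeHuJiYu15} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle
points: online stochastic gradient for tensor decomposition. In \emph{COLT},
2015.

\bibitem{GilboaBuWr19} D.~Gilboa, S.~Buchanan, and J.~Wright. Efficient
dictionary learning with gradient descent. In \emph{ICML}, 2019.

\bibitem{HardtReSi16} M.~Hardt, B.~Recht, and Y.~Singer. Train faster,
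generalize better: stability of stochastic gradient descent. In \emph{ICML},
2016.

\bibitem{Hormander90} L.~H\"ormander. \emph{An Introduction to Complex Analysis
in Several Variables}. North-Holland, third edition, 1990.

\bibitem{JinGeNeKaJo17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I.
Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.

\bibitem{KongTa20} L.~Kong and M.~Tao. Stochasticity of deterministic gradient
descent: large learning rate for multiscale objective function. In
\emph{NeurIPS}, 2020.

\bibitem{LeeSiJoRe16} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
Gradient descent only converges to minimizers. In \emph{COLT}, 2016.

\bibitem{LiangMo25} S.~Liang and G.~Mont\'ufar. Gradient descent with large
step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.

\bibitem{MusatBo26} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous
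center-stable set theorem for saddle avoidance in optimization.
arXiv:2603.02782, 2026.

\bibitem{Nash56} J.~Nash. The imbedding problem for Riemannian manifolds.
\emph{Ann. of Math.}, 63:20--63, 1956.

\bibitem{NesterovPo06} Y.~Nesterov and B.~Polyak. Cubic regularization of
Newton method and its global performance. \emph{Math. Program.}, 108:177--205,
2006.

\bibitem{Ransford95} T.~Ransford. \emph{Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.

\bibitem{Richberg68} R.~Richberg. Stetige streng pseudokonvexe Funktionen.
\emph{Math. Ann.}, 175:257--286, 1968.

\bibitem{Schoen84} R.~Schoen. Analytic aspects of the harmonic map problem. In
\emph{Seminar on Nonlinear Partial Differential Equations}. Springer, 1984.

\bibitem{Yomdin87} Y.~Yomdin. Volume growth and entropy. \emph{Israel J.
Math.}, 57:285--300, 1987.

\bibitem{Yomdin91} Y.~Yomdin. Local complexity growth for iterations of real
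analytic mappings and semicontinuity moduli of the entropy. \emph{Ergodic
Theory Dynam. Systems}, 11:583--602, 1991.

\end{thebibliography}
\end{document}
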